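# A Short Convergence Proof for the Relaxed Self-Adaptive Projection Method for the Multiple-Set Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given closed convex sets $C_1,\dots,C_t\subseteq R^n$ and $Q_1,\dots,Q_r\subseteq R^m$ and an $m\times n$ matrix $A$, the multiple-set split feasibility problem (MSSFP) asks for a point of $\bigcap_i C_i$ that $A$ maps into $\bigcap_j Q_j$. For sets defined by finite convex functions, Chen, Guo, Yu, and Chen proposed a method that combines an Armijo-like search with projections onto half-spaces and visits the sets $C_i$ cyclically. Their main theorem states that the iterates converge to a solution whenever one exists. This paper gives a short proof of that theorem from the projection inequality and the continuity of convex functions. The proof needs no comparison of residuals at different stepsizes, no bound on subgradients, and no estimate of the difference of consecutive iterates. It also applies to any order of the sets $C_i$ in which each one occurs infinitely often.

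## 1. Introduction

Let $C_i\subseteq R^n$, $i=1,\dots,t$, and $Q_j\subseteq R^m$, $j=1,\dots,r$, be nonempty closed convex sets, and let $A$ be a real $m\times n$ matrix. The MSSFP is the problem

$$\text{find } x\in C:=\bigcap_{i=1}^t C_i\quad\text{with}\quad Ax\in Q:=\bigcap_{j=1}^r Q_j. \tag{1.1}$$

The case $t=r=1$ is the split feasibility problem (SFP) of Censor and Elfving [1]. The general case comes from [2].

Byrne's CQ algorithm [3] solves the SFP with a fixed stepsize that depends on $\|A\|$. Yang [4] replaced the two sets by half-spaces containing them. Qu and Xiu [5] removed the need to know $\|A\|$ by using an Armijo-like search and an extragradient step of Korpelevich's type [6]. Zhao and Yang [7] gave self-adaptive methods for the MSSFP.

In 2012, Chen, Guo, Yu, and Chen [8] extended the relaxed method of Qu and Xiu to (1.1), using one set $C_i$ per iteration in cyclic order. Their main result [8, Theorem 3.6] is that the iterates converge to a solution if (1.1) is solvable. The proof starts from a Fejér-type estimate. It then compares projection residuals at two stepsizes and uses cocoercivity to control the constraints $Q_j$.

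Later work shortened this kind of argument by keeping the residual of the $Q$-constraint in the Fejér-type estimate. See Gibali, Liu, and Tang [9] for the SFP in Hilbert spaces, and Suantai, Pholasa, and Cholamjiak [10] for inertial methods for the MSSFP. The shortest route to the theorem of [8] that we know of begins with this sharper estimate and has three further stages:

1. bound the subgradients on bounded sets;
2. prove that $x^{k+1}-x^k\to0$;
3. shift a convergent subsequence through a full cycle, so as to reach every $C_i$.

In this paper, we keep the sharper estimate and dispense with all three stages. The first is replaced by the one-line inequality $2h(x)\le h(2x-y)$ of Lemma 2.2. The other two are replaced by the observation that the iterates are eventually trapped in a ball around any accumulation point, which gives convergence and feasibility together. Cyclic order plays no role, so it suffices that each $C_i$ be used infinitely often.

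The ingredients have clear precedents. The estimate is that of [9], and we derive it by adding two three-point inequalities, as in Nemirovski [11]. Lemma 2.2 is a variant of the substitution in the textbook proof that subgradients are locally bounded. The trapping idea comes from the theory of unrestricted iterations in finite dimensions; see Elsner, Koltracht, and Neumann [12] and, for outer projections, Flåm and Zowe [13]. Our contribution is to combine these ideas into a short proof for the present algorithm. No convergence result from these papers is used.

## 2. Preliminaries

We use two standard facts. First, a convex function $h:R^d\to R$ is continuous [14, Corollary 10.1.1]. Second, the orthogonal projection $P=P_\Omega$ onto a nonempty closed convex set $\Omega\subseteq R^d$ satisfies

$$\langle x-Px,\;Px-w\rangle\ge0,\qquad x\in R^d,\ w\in\Omega. \tag{2.1}$$

The following consequences of (2.1) are well known, and their proofs are included for completeness.

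**Lemma 2.1.** *Let $x,g\in R^d$ and $w\in\Omega$. Then*

1. $\langle x-Px,\,x-w\rangle\ge\|x-Px\|^2$;
2. *$I-P$ is nonexpansive;*
3. *the point $v=P(x-g)$ satisfies* $2\langle g,v-w\rangle\le\|x-w\|^2-\|x-v\|^2-\|v-w\|^2$.

*Proof.* For (1), add $\|x-Px\|^2$ to both sides of (2.1). For (2), two uses of (2.1) show that $(I-P)x-(I-P)y$ and $Px-Py$ have a nonnegative inner product, so neither is longer than their sum $x-y$. For (3), inequality (2.1) at $x-g$ gives $2\langle g,v-w\rangle\le2\langle x-v,v-w\rangle$, which is the stated right-hand side. $\square$

Recall that $\xi\in\partial h(x)$ means that $h(w)\ge h(x)+\langle\xi,w-x\rangle$ for all $w$.

**Lemma 2.2.** *Let $h:R^d\to R$ be convex and $\xi\in\partial h(x)$. If $h(x)+\langle\xi,y-x\rangle\le0$, then*

$$2h(x)\le h(2x-y). \tag{2.2}$$

*Proof.* We have $h(2x-y)\ge h(x)+\langle\xi,x-y\rangle\ge2h(x)$. $\square$

## 3. Relaxed Self-Adaptive Projection Scheme and Its Convergence

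As in [8], assume that

$$C_i=\{x\in R^n\mid c_i(x)\le0\},\qquad Q_j=\{u\in R^m\mid q_j(u)\le0\}, \tag{3.1}$$

where $c_i:R^n\to R$ and $q_j:R^m\to R$ are convex. At the iterate $x^k$, choose any subgradients $\xi_i^k\in\partial c_i(x^k)$ and $\eta_j^k\in\partial q_j(Ax^k)$, and put

$$\begin{aligned}
C_i^k&=\{x\in R^n\mid c_i(x^k)+\langle\xi_i^k,x-x^k\rangle\le0\},\\
Q_j^k&=\{u\in R^m\mid q_j(Ax^k)+\langle\eta_j^k,u-Ax^k\rangle\le0\}.
\end{aligned} \tag{3.2}$$

The subgradient inequality gives $C_i\subseteq C_i^k$ and $Q_j\subseteq Q_j^k$, so these closed convex sets are nonempty. With fixed weights $\beta_j>0$, define

$$F_k(x)=\sum_{j=1}^r\beta_jA^T\bigl(I-P_{Q_j^k}\bigr)Ax. \tag{3.3}$$

This map is denoted by $\nabla q_k$ in [8].

**Algorithm 3.1.** Fix $\gamma>0$, $\alpha,\mu\in(0,1)$, $x^0\in R^n$, and indices $i_0,i_1,\dots\in\{1,\dots,t\}$. At iteration $k$, let $\rho_k$ be the first of the numbers $\gamma,\gamma\alpha,\gamma\alpha^2,\dots$ for which the point

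$$y^k=P_{C_{i_k}^k}\bigl(x^k-\rho_kF_k(x^k)\bigr) \tag{3.4}$$

satisfies

$$\rho_k\|F_k(x^k)-F_k(y^k)\|\le\mu\|x^k-y^k\|. \tag{3.5}$$

Then set

$$x^{k+1}=P_{C_{i_k}^k}\bigl(x^k-\rho_kF_k(y^k)\bigr). \tag{3.6}$$

The cyclic choice $i_k=(k\bmod t)+1$ gives exactly Algorithm 3.4 of [8].

**Lemma 3.2.** *The search terminates at every iteration, and $\inf_k\rho_k>0$.*

*Proof.* Take $L>0$ with $L\ge\|A\|^2\sum_j\beta_j$. By Lemma 2.1(2), every $F_k$ is $L$-Lipschitz, so any trial stepsize at most $\mu/L$ passes (3.5). Hence the search terminates, and $\rho_k\ge\min\{\gamma,\alpha\mu/L\}$. $\square$

**Theorem 3.3.** *Assume that the sets have the form (3.1), that the MSSFP (1.1) has a solution, and that each of $1,\dots,t$ occurs infinitely often among the indices $i_k$. Then every sequence $\{x^k\}$ generated by Algorithm 3.1 converges to a solution of (1.1). In particular, this holds for the cyclic order, which is Theorem 3.6 of [8].*

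*Proof.* Put $u_j^k=P_{Q_j^k}(Ay^k)$.

*Step 1: the estimate for one iteration.* Fix $k$, and let $z$ be any point with $z\in C_{i_k}$ and $Az\in Q$. Write $x,y,x^+,\rho,F$ for $x^k,y^k,x^{k+1},\rho_k,F_k$. Both $z$ and $x^+$ lie in $C_{i_k}^k$. Lemma 2.1(3), applied to (3.6) and to (3.4), gives the first two inequalities below. The third follows from (3.5) and $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$.

$$\begin{aligned}
2\rho\langle F(y),x^+-z\rangle&\le\|x-z\|^2-\|x-x^+\|^2-\|x^+-z\|^2,\\
2\rho\langle F(x),y-x^+\rangle&\le\|x-x^+\|^2-\|x-y\|^2-\|y-x^+\|^2,\\
2\rho\langle F(y)-F(x),y-x^+\rangle&\le\mu^2\|x-y\|^2+\|y-x^+\|^2.
\end{aligned}$$

The left-hand sides add up to $2\rho\langle F(y),y-z\rangle$. Since $Az\in Q_j^k$, Lemma 2.1(1) gives

$$\langle F(y),y-z\rangle=\sum_j\beta_j\langle Ay-u_j^k,Ay-Az\rangle\ge\sum_j\beta_j\|Ay-u_j^k\|^2.$$

Adding the three inequalities therefore yields

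$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-(1-\mu^2)\|x^k-y^k\|^2-2\rho_k\sum_j\beta_j\|Ay^k-u_j^k\|^2. \tag{3.7}$$

*Step 2: accumulation points.* A solution of (1.1) may serve as $z$ for every $k$. Hence $\{x^k\}$ is bounded, and the terms subtracted in (3.7) tend to zero. By Lemma 3.2, it follows that $y^k-x^k\to0$ and $u_j^k-Ax^k\to0$. Since $y^k\in C_{i_k}^k$ and $u_j^k\in Q_j^k$, Lemma 2.2 gives

$$2c_{i_k}(x^k)\le c_{i_k}(2x^k-y^k),\qquad 2q_j(Ax^k)\le q_j(2Ax^k-u_j^k). \tag{3.8}$$

Let $p$ be an accumulation point of $\{x^k\}$. Along a subsequence tending to $p$, the second inequality and continuity give $2q_j(Ap)\le q_j(Ap)$, that is, $q_j(Ap)\le0$. Thus $Ap\in Q$. In the same way, the first inequality gives $p\in C_i$ whenever a subsequence with $i_k=i$ tends to $p$.

*Step 3: trapping.* If $p\notin C_i$, then by Step 2 some ball around $p$ contains $x^k$ for only finitely many $k$ with $i_k=i$. There are finitely many indices $i$, so there exist an open ball $B$ centered at $p$ and an integer $K$ such that

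$$k\ge K\ \text{ and }\ x^k\in B\quad\Longrightarrow\quad p\in C_{i_k}. \tag{3.9}$$

Since $p$ is an accumulation point, we may increase $K$ so that $x^K\in B$.

Whenever $k\ge K$ and $x^k\in B$, implication (3.9) allows us to take $z=p$ in (3.7). Then $\|x^{k+1}-p\|\le\|x^k-p\|$, and so $x^{k+1}\in B$. By induction,

$$\|x^{k+1}-p\|\le\|x^k-p\|\quad\text{and}\quad p\in C_{i_k}\qquad\text{for all }k\ge K.$$

The first relation gives $x^k\to p$, because a subsequence tends to $p$. The second gives $p\in C$, because every index occurs after $K$. Since $Ap\in Q$, the point $p$ solves (1.1). $\square$

## 4. Concluding Remarks

Theorem 3.3 recovers the main theorem of [8] with no added hypothesis, and it weakens cyclic order to the requirement that every $C_i$ be used infinitely often. After the standard estimate (3.7), the proof needs only the passage to the limit in (3.8) and one induction. The point is that (3.7) holds for every $z$ satisfying the constraints of the current iteration. It can therefore be applied to an accumulation point before that point is known to be a solution. The argument uses compactness, and we make no claim about infinite-dimensional spaces.

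The paper [8] also treats an unrelaxed method, its Algorithm 3.1. We have not reproved the accompanying result [8, Theorem 3.3], because it does not hold as stated. Take $n=m=r=1$, $A=1$, $Q_1=R$, $C_1=\{0\}$, and $C_2=\{1\}$. The objective function of that method vanishes identically, every trial stepsize is accepted, and the iterates alternate between $0$ and $1$. They are bounded but do not converge, and $C$ is empty, contrary to both parts of that statement. This inconsistent example has no bearing on the theorem proved above.
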